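# The Price of Clustering: Sharp Worst-Case Limits for Forecasting Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster-and-conquer framework of Pathak et al. splits $n$ time series into clusters and forecasts each cluster from its own history. Its guarantees assume that different clusters do not interact. We determine the best guarantee possible without this assumption, for one-step squared error and stationary Gaussian processes whose spectral density has all eigenvalues in $[1,\kappa]$. The method is given the true law, the best partition and an infinite history, and is compared with the optimal joint forecast. With clusters of size $o(n)$, the worst-case error ratio tends to Specht's ratio $\mathrm{Sp}(\kappa)\sim\kappa/(e\log\kappa)$, which scalar autoregression already guarantees. With clusters of size at most $\alpha n$, as $n\to\infty$ and then $\kappa\to\infty$, the ratio is $(1-\alpha^2+o(1))\,\mathrm{Sp}(\kappa)$. In this limit, $k$ optimally chosen equal clusters remove only a fraction $1/k^2$ of the univariate loss. The constant becomes $\min\{1,2(1-\alpha)\}$ for random clusters, and $1-\alpha$ if every series selects its own $\alpha n$ predictors. All lower bounds are approached by stable vector autoregressions whose order does not grow with $n$.

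## 1 Introduction

A large collection of time series can be forecast one series at a time, which is cheap, or jointly by a dense vector autoregression (VAR), which uses every dependence in the data. Pathak, Sen, Rao, Erichson, Jordan and Dhillon [12] proposed a compromise called *cluster-and-conquer*. It fits a scalar autoregression (AR) to each series, clusters the fitted coefficients, and fits a VAR inside each cluster. Any forecasting or clustering method may be substituted in these steps, and the number of clusters is offered as a way to interpolate between the two extremes.

The theory in [12] concerns a regression model with clusters of bounded size and no coefficients between clusters. The method, however, is applied to data for which no such partition is known to exist. We therefore ask: *if no cluster structure is assumed, how close to the dense VAR can any version of cluster-and-conquer be guaranteed to come?*

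We study stationary Gaussian processes with spectral eigenvalues in $[1,\kappa]$. The *price* of a method is the worst-case ratio of its total one-step squared error to that of the optimal joint forecast. The trivial bound on the price is $\kappa$. Classical inequalities improve this to Specht's ratio $\mathrm{Sp}(\kappa)$, even for scalar AR. Our *main contributions* are as follows.

(i) For every $\kappa>1$, the price of the best partition into clusters of size $o(n)$ tends to $\mathrm{Sp}(\kappa)$. In the regime analyzed in [12], no choice of the three steps has a better asymptotic worst-case guarantee than scalar AR.

(ii) For clusters of size at most $\alpha n$, we find the sharp constant as $n\to\infty$ and then $\kappa\to\infty$. The first three rows below are oracle versions of the three methods compared in the simulations of [12].

| Method | Limit of price$/\mathrm{Sp}(\kappa)$ |
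|---|---|
| Scalar AR | $1$ |
| Random clusters | $\min\{1,\,2(1-\alpha)\}$ |
| Best clusters | $1-\alpha^2$ |
| Best overlapping neighborhoods | $1-\alpha$ |

A partition into $k$ equal clusters keeps a fraction $1/k$ of the VAR coefficients, yet it gains only $1/k^2$. Random clusters gain nothing to leading order until one cluster holds more than half of the series.

(iii) For every fixed $\alpha$ and $\kappa$, we give a closed-form lower bound on the large-$n$ price of the best clusters.

**Notation.** We write $x_i^{(t)}$ for series $i$ at time $t$, $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. For a matrix $H$, $H_S$ consists of the rows in $S$, and $H_{SQ}$ is the submatrix with rows $S$ and columns $Q$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

A filter or sequence is identified with its Fourier series $H(\omega)=\sum_tH^{(t)}e^{-\mathrm it\omega}$, and $\|H\|_{L^2}^2=\int\|H\|^2$. Its Fejér mean $H^{[q]}$ is supported on $|t|\le q$, and each value of $H^{[q]}$ is an average of values of $H$.

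## 2 Related Work

**Univariate versus multivariate modeling.** Peña and Sánchez [13] measure the advantage of multivariate over univariate forecasts for a given process. Mitchell, Robertson and Wright [11] bound the multivariate $R^2$ of one series using its univariate ARMA parameters. Geweke [7] measures the effect of omitting series by a log-determinant ratio, which we use in Lemma 4. These works do not optimize over partitions. The upper bound $\mathrm{Sp}(\kappa)$ follows directly from the Wiener–Masani formula [15] and Specht's reverse AM–GM inequality [14], and we do not claim it as new.

**Time-series clustering.** Bandara, Bergmeir and Smyl [2] give empirical evidence for forecasting by clusters. The closest work to ours is [12], whose guarantees concern parameter recovery when the cluster model is correct. Our results concern its removal and do not conflict with those guarantees. We know of no earlier sharp bound on the forecast error of the best partition. Bounds on the extreme eigenvalues of the spectral density are a standard assumption for high-dimensional VARs; see Basu and Michailidis [3].

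**Techniques.** The past of a filter with more outputs than inputs can reveal future inputs. This is related to the zero-freeness of tall transfer functions studied by Anderson and Deistler [1]. Our main example combines this effect with a graded masking in the spirit of ramp secret sharing [4]. Our upper bound uses the Szász–Shearer determinant inequality [5]. It also borrows from leverage-score sampling the idea of keeping the heavy coordinates and sampling the rest.

## 3 Oracle Cluster-and-Conquer Framework

Let $\mathcal X_n(\kappa)$ be the set of centered stationary Gaussian processes in $\mathbb R^n$ whose spectral density satisfies
$$I\preceq F(\omega)\preceq\kappa I\quad\text{for almost every }\omega .$$
We normalize $F$ so that $\Gamma:=\operatorname{Cov}(x^{(0)})=\int F$. For $i\in S\subseteq[n]$, define
$$\Sigma(S)=\operatorname{Cov}\big(x_S^{(0)}\mid x_S^{(t)},\,t<0\big),\qquad \operatorname{err}(i\mid S)=\Sigma(S)_{ii},\qquad \Sigma=\Sigma([n]).$$
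The optimal joint forecast has risk $R_{\rm full}=\operatorname{tr}\Sigma$. For a size limit $m$, we compare it with four methods.

- **Scalar AR:** $R_{\rm ar}=\sum_i\operatorname{err}(i\mid\{i\})$.
- **Best clusters:** $R_{\rm clus}=\min_{\mathcal P}\sum_{S\in\mathcal P}\operatorname{tr}\Sigma(S)$, over partitions $\mathcal P$ into blocks of size at most $m$.
- **Random clusters:** $R_{\rm rand}$ is the expectation of the same sum when a uniformly random ordering of $[n]$ is cut into blocks of size $m$. The last block may be shorter.
- **Best neighborhoods:** $R_{\rm nbr}=\sum_i\min\{\operatorname{err}(i\mid S): i\in S,\ |S|\le m\}$.

Then $R_{\rm full}\le R_{\rm nbr}\le R_{\rm clus}\le R_{\rm rand}\le R_{\rm ar}$. The price of method $\bullet$ is
$$\Pi_\bullet(n,m,\kappa)=\sup_{x\in\mathcal X_n(\kappa)}R_\bullet/R_{\rm full}.$$

A lower bound on $R_{\rm clus}$ applies to every local model, every clustering rule with clusters of size at most $m$, and every within-cluster forecaster, linear or not. The partition may depend on the law of the process, or on an independent training record of any length. It may not depend on the realized values being forecast from.

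## 4 Theoretical Results

### 4.1 Overview of Guarantees

We first record the classical bound that clustering must beat. We then treat small clusters, large clusters, and finite $\kappa$. Proofs are in the appendices. Specht's ratio is
$$\mathrm{Sp}(\kappa)=\max_{0\le\beta\le1}\frac{1+\beta(\kappa-1)}{\kappa^\beta}=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\log\kappa}.$$

**Lemma 1.** *Let $x\in\mathcal X_n(\kappa)$ and $S\subseteq[n]$.*

(a) *$\Sigma(S)$ is monotone in $F_{SS}$, and $I\preceq\Sigma_{SS}\preceq\Sigma(S)\preceq\Gamma_{SS}\preceq\kappa I$.*

(b) *$\log\det\Sigma(S)=\int\log\det F_{SS}$.*

(c) *$R_{\rm ar}\le\operatorname{tr}\Gamma\le n+\frac{\kappa-1}{\log\kappa}\log\det\Sigma\le\mathrm{Sp}(\kappa)R_{\rm full}$.*

Our examples have piecewise Lipschitz spectral densities. The next lemma turns them into autoregressions.

**Lemma 2.** *Let $x\in\mathcal X_n(\kappa)$, and suppose the circle is divided into $B$ arcs on each of which $F$ is $L$-Lipschitz in operator norm. For each $\eta>0$ there is a stable VAR$(d)$ process in $\mathcal X_n(\kappa)$ for which every $\operatorname{err}(i\mid S)$ is within a factor $e^{\pm\eta}$ of its value for $x$. The order $d$ depends only on $(B,L,\kappa,\eta)$.*

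### 4.2 Small Clusters

**Theorem 1.** *Fix $\kappa>1$, and let $n\to\infty$ with $1\le m=o(n)$. Then $\Pi_{\rm nbr}$, $\Pi_{\rm clus}$, $\Pi_{\rm rand}$ and $\Pi_{\rm ar}$ all converge to $\mathrm{Sp}(\kappa)$.*

The example is a random rotation of independent series whose power lies in different frequency bands. The joint forecaster undoes the rotation, while every small set of series looks nearly white. The proof uses the following standard estimate.

**Lemma 3.** *Let $O$ be a Haar-distributed $N\times N$ orthogonal matrix, let $A,Q\subseteq[N]$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$,*
$$\|(O_{AQ})^{\mathsf T}u\|\ge\frac{\sqrt{|Q|}-\sqrt{|A|}-t}{\sqrt N+\sqrt{|A|}+t}\,\|u\|\quad\text{for all }u\in\mathbb R^A .$$

### 4.3 Large Clusters

Our main result gives the sharp constants
$$c_{\rm nbr}(\alpha)=1-\alpha,\qquad c_{\rm clus}(\alpha)=1-\alpha^2,\qquad c_{\rm rand}(\alpha)=\min\{1,2(1-\alpha)\}.$$

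**Theorem 2 (Price of large clusters).** *Fix $\alpha\in(0,1)$ and $\eta>0$, and let $m=\lfloor\alpha n\rfloor$. For all $\kappa\ge\kappa_0(\alpha,\eta)$ and $n\ge n_0(\alpha,\eta,\kappa)$,*
$$\left|\frac{\Pi_\bullet(n,m,\kappa)}{\mathrm{Sp}(\kappa)}-c_\bullet(\alpha)\right|\le\eta\qquad\text{for }\bullet\in\{\mathrm{nbr},\mathrm{clus},\mathrm{rand}\}.$$
*This remains true if the supremum is restricted to stable VAR$(d)$ processes, for an order $d=d(\alpha,\eta,\kappa)$ independent of $n$.*

We outline the proof, which is in Appendix A. The extremal process has about $n/\log\kappa$ white factors, each of variance about $\kappa$. Their future values are encoded in narrow frequency bands of many carrier series. The joint forecaster decodes these values and pays only about $e$ per series.

A cluster sees at most about a fraction $\alpha$ of the code at almost all frequencies. The code is graded, so a partial view exposes the factors in a fixed order. For the best partition, we arrange that the first fraction $\alpha$ of the factors is spread evenly over the carriers. A cluster then holds only a fraction $\alpha$ of the variance of such a factor. Each remaining factor loads on a single series, and its past masks the code from all clusters that lack this series. Together, the clusters expose at most a fraction $\alpha$ of the factors, each worth a fraction $\alpha$ of its variance. This gives $1-\alpha^2$.

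The matching upper bound fits a model to one well-chosen cluster and forecasts all other series by zero. So fitting the other clusters adds nothing to the leading-order worst-case guarantee.

### 4.4 A Bound for Every Condition Number

Our proof of Theorem 2 needs very large $\kappa$. The next result shows that the loss is already substantial for moderate $\kappa$. Let $\mathrm{kl}(\alpha,p)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}$.

**Theorem 3.** *For every $\alpha\in(0,1)$ and $\kappa>1$,*
$$\liminf_{n\to\infty}\Pi_{\rm clus}(n,\lfloor\alpha n\rfloor,\kappa)\ge\exp\left\{\frac1\alpha\,\mathrm{kl}\Big(\alpha,\frac{\kappa^\alpha-1}{\kappa-1}\Big)\right\}.$$

For $\kappa=100$ and twenty equal clusters, the bound exceeds $7.5$, while scalar AR has price below $8.3$. By Lemma 2, the lower bounds of Theorems 1 and 3 are also reached, to any fixed accuracy, by stable VARs of order independent of $n$.

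## 5 Conclusions

For Gaussian processes with a bounded spectral condition number, small clusters do not improve the asymptotic worst-case guarantee of scalar AR. When the condition number is large, $k$ equal clusters improve it by a fraction $1/k^2$, and overlapping neighborhoods of the same size improve it by $1/k$. Stronger guarantees for cluster-and-conquer must therefore use further assumptions on the data.

These are worst-case statements, and the autoregressive order of our examples is large. The exact price at fixed $(\alpha,\kappa)$, and the price at a prescribed order $d$, remain open.

## A Proof of the result for large clusters

### A.1 Upper bounds

**Notation.** In this subsection, $o(1)$ refers to $\kappa\to\infty$ with $\alpha$ fixed, uniformly over $n\ge\log\kappa$ and $x\in\mathcal X_n(\kappa)$. Put
$$\mu=\frac{R_{\rm full}}{e\log\kappa},\qquad\theta=\frac\kappa{\log^2\kappa},\qquad\delta=(\log\kappa)^{-1/4}.$$
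We must show that $R_\bullet\le(c_\bullet+o(1))\kappa\mu$. Since $\log u\le u/e$ and $n\le R_{\rm full}$, Lemma 1(c) gives
$$\log\det\Sigma\le\mu\log\kappa,\qquad\operatorname{tr}\Gamma\le(1+o(1))\kappa\mu .\tag{1}$$
Write $\|H\|_{(\rho)}$ for the sum of the $\rho$ largest singular values of $H$.

**Lemma 4.** *Let $S$ be a random set that contains each index with probability at least $p$. There is an integer $\rho=\rho(S)$ with $\mathbb E\rho\le(1-p+o(1))\mu$ such that, for every diagonal $D\succeq0$ supported on $S$,*
$$\sum_{i\in S}D_{ii}\operatorname{err}(i\mid S)\le\theta\operatorname{tr}(D\Sigma)+\|\Gamma^{1/2}D\Gamma^{1/2}\|_{(\rho)} .\tag{2}$$

*Proof.* Write $\Sigma(S)=\Sigma_{SS}^{1/2}\big(\sum_j\lambda_jv_jv_j^{\mathsf T}\big)\Sigma_{SS}^{1/2}$ with orthonormal $v_j$. Lemma 1(a) gives $\lambda_j\ge1$. Let $G$ be the part of this matrix with $\lambda_j>\theta$, and let $\rho$ be its rank. Then
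$$\Sigma(S)\preceq\theta\Sigma_{SS}+G,\qquad 0\preceq G\preceq\Gamma_{SS}.$$
Extend $G$ by zeros. The matrix $D^{1/2}GD^{1/2}$ has rank at most $\rho$ and is dominated by $D^{1/2}\Gamma D^{1/2}$, which has the same spectrum as $\Gamma^{1/2}D\Gamma^{1/2}$. This proves (2).

Next, $\rho\log\theta\le\log\det\Sigma(S)-\log\det\Sigma_{SS}$. Schur complements of $F\succeq I$ are at least $I$, so $\det F_{SS}\le\det F$. Hence $\det\Sigma(S)\le\det\Sigma$ by Lemma 1(b).

Let $\sigma_i\ge1$ be the variance of coordinate $i$ of a $\mathsf N(0,\Sigma)$ vector, given coordinates $1,\dots,i-1$. Then $\log\det\Sigma=\sum_i\log\sigma_i$. Conditioning on fewer coordinates can only increase a variance, so $\log\det\Sigma_{SS}\ge\sum_{i\in S}\log\sigma_i$. Thus $\mathbb E\rho\le(1-p)\log\det\Sigma/\log\theta$, and (1) finishes the proof. ∎

In each use of (2) we have $\mathbb ED\preceq I$. The first term therefore has mean at most $\theta R_{\rm full}=o(\kappa\mu)$.

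**Random clusters.** By (1), $R_{\rm rand}\le(1+o(1))\kappa\mu$. Now apply Lemma 4 to the first block, with $D$ its indicator. Since $\|\Gamma\|\le\kappa$, this block contributes at most $(1-\alpha+o(1))\kappa\mu$ in expectation. The other series contribute at most their variances, whose expected sum is $(1-m/n)\operatorname{tr}\Gamma$. This gives the constant $2(1-\alpha)$.

**Choice of a cluster.** Suppose first that $\operatorname{tr}\Gamma>\delta^2\kappa n$. Lemma 1(c) gives $\log\det\Sigma\ge n(\sqrt{\log\kappa}-1)$, so $R_{\rm full}\ge ne^{\sqrt{\log\kappa}-1}$ by AM–GM. All risks are then at most $\kappa n=o(\kappa\mu)$, and we are done.

Otherwise the set $J=\{i:\Gamma_{ii}>\delta\kappa\}$ has at most $\delta n$ elements. Let $S_0$ be a uniformly random subset of $[n]$ of size $m-|J|$. Put $S=J\cup S_0$ and $p=|S_0|/n=\alpha-o(1)$.

Let $Z$ be diagonal with $Z_{ii}=(\mathbf 1\{i\in S_0\}-p)\mathbf 1\{i\notin J\}$. Its entries are centered and have nonpositive covariances, so
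$$\mathbb E\|\Gamma^{1/2}Z\Gamma^{1/2}\|_F^2=\sum_{i,j}\mathbb E[Z_{ii}Z_{jj}]\,\Gamma_{ij}^2\le\sum_{i\notin J}\Gamma_{ii}^2\le\delta\kappa\operatorname{tr}\Gamma .$$
By $\|H\|_{(\rho)}\le\sqrt\rho\,\|H\|_F$ and Cauchy–Schwarz,
$$\mathbb E\|\Gamma^{1/2}Z\Gamma^{1/2}\|_{(\rho)}=o(\kappa\mu).\tag{3}$$

**Best clusters.** Use $S$ as one cluster and split the other series arbitrarily. The indicator of $S$ is $D=pI+(1-p)\operatorname{diag}(\mathbf 1_J)+Z$. By (2), (3) and the triangle inequality,
$$\mathbb E\operatorname{tr}\Sigma(S)\le p(1-p)\kappa\mu+(1-p)\sum_{i\in J}\Gamma_{ii}+o(\kappa\mu).$$
The series outside $S$ contribute at most $(1-p)\sum_{i\notin J}\Gamma_{ii}$ in expectation. By (1), the total is at most $\big(p(1-p)+1-p+o(1)\big)\kappa\mu=(1-\alpha^2+o(1))\kappa\mu$.

**Best neighborhoods.** The matrix $D=I+Z/p$ is nonnegative, is supported on $S$, and has mean $I$. Hence
$$R_{\rm nbr}\le\mathbb E\sum_{i\in S}D_{ii}\operatorname{err}(i\mid S)\le\kappa\,\mathbb E\rho+o(\kappa\mu)\le(1-\alpha+o(1))\kappa\mu .$$

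### A.2 The extremal process

Choose a large integer $h$, then $\kappa$ large in terms of $h$, and then $n$ large in terms of both. Set
$$\varepsilon=\frac1{40h^3},\qquad\ell=\lceil\log\kappa\rceil,\qquad K=\frac{\kappa-1}{(1+2\varepsilon)^2}.$$
Let $r$ be the largest even integer with $hr(\ell+1)\le n$, and let $N=hr$. Then $N/n\to1/(\ell+1)$. Since $\ell\ge2h$ and $n$ is large, we also have $n/\ell\le N+r$.

**Factors and series.** There are $N$ factors, divided into levels $1,\dots,h$ of size $r$. Fix an integer $0\le h_0<h$. The first $h_0$ levels are *spread*, and the other $a=(h-h_0)r$ factors are *private*.

Each private factor has its own *private series*. Another $N\ell$ series are *carriers*, arranged in $N$ groups whose members are indexed by $\mathbb Z_\ell$. The remaining series are pure noise.

**Loadings.** We define $V\in\mathbb R^{n\times N}$ with orthonormal columns. The column of a private factor is the coordinate vector of its series.

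For the spread factors, let $V_0\in\mathbb R^{N\times h_0r}$ have the columns
$$\sqrt{2/N}\,\big(\cos(2\pi\gamma u/N)\big)_{\gamma\in[N]},\qquad\sqrt{2/N}\,\big(\sin(2\pi\gamma u/N)\big)_{\gamma\in[N]},\qquad 1\le u\le h_0r/2,$$
with $r/2$ such pairs in each level. Every carrier in group $\gamma$ receives row $\gamma$ of $V_0/\sqrt\ell$. All other entries of $V$ are zero. The row of a carrier thus has squared norm $r/(N\ell)$ on each spread level.

**The code.** Let $B_0=32h^2(\ell+1)$ and $B=\lceil\kappa\rceil B_0$. Divide $[0,\pi]$ into $B\ell$ equal arcs, indexed by $(b,c)\in[B]\times\mathbb Z_\ell$. Give their reflections in $[-\pi,0]$ the same indices.

For each $b$, take an $N\times N$ orthogonal matrix $O^b$ and shifts $\tau_b(\gamma)\in\mathbb Z_\ell$, $\gamma\in[N]$. These are chosen in Lemma 5. On arc $(b,c)$, call member $\tau_b(\gamma)+c$ of group $\gamma$ *active*. Let $W(\omega)\in\mathbb R^{n\times N}$ have row $\gamma$ of $O^b$ at the active member of group $\gamma$, and zeros elsewhere.

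Then $W$ is real and even, with orthonormal columns. Each carrier is active on exactly a fraction $1/\ell$ of the frequencies.

**The delays.** Choose $q$ so that every matrix function $H$ that is constant on each arc satisfies
$$\|H^{[q]}-H\|_{L^2}\le\kappa^{-1/2}\sup_\omega\|H(\omega)\| .\tag{4}$$
This $q$ can be taken independent of $n$. Indeed, pointwise $\|H^{[q]}-H\|\le\sup\|H\|\sum_\chi|\chi^{[q]}-\chi|$, where $\chi$ runs over the indicators of the arcs.

Let $\zeta=e^{-\mathrm i(q+1)\omega}$ be the delay by $q+1$ steps. Let $\Phi$ be the diagonal $N\times N$ filter whose entry at a factor of level $j$ is
$$\zeta+\varepsilon^j\zeta^{-(h+1-j)} .$$
This adds a small multiple of a future value to a past value.

**The process.** Let $f$ and $\xi$ be independent standard Gaussian white noises in $\mathbb R^N$ and $\mathbb R^n$. Define
$$x=\xi+\sqrt K\,(Vf+\varepsilon Wy),\qquad y=\Phi f.\tag{5}$$
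Its spectral density is $I+K(V+\varepsilon W\Phi)(V+\varepsilon W\Phi)^*$. Since $\|V+\varepsilon W\Phi\|\le1+2\varepsilon$, we have $x\in\mathcal X_n(\kappa)$. The number of arcs and the Lipschitz constant on each arc are bounded independently of $n$, so Lemma 2 applies.

### A.3 Auxiliary results for the lower bounds

For $S\subseteq[n]$, let $s(S)$ be the number of carriers in $S$ divided by $\ell$. Then
$$s(S)\le N|S|/n+r.\tag{6}$$
The first lemma says that any set of slightly more than $s(S)$ code inputs can reproduce almost everything that $S$ sees.

**Lemma 5.** *For large $n$, the matrices $O^b$ and shifts $\tau_b$ can be chosen with the following property. For all $S\subseteq[n]$ and $Q\subseteq[N]$ with $|Q|\ge s(S)+2r$, there is a real, even, $N\times N$ matrix function $U$, constant on each arc and with zero rows outside $Q$, such that*
$$\sup_\omega\|U\|\le12h,\qquad\|W_S(I-U)\|_{L^2}\le\kappa^{-1/2}.$$

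*Proof.* Draw Haar matrices and uniform shifts, all independently. Fix $(S,Q)$ and an arc $(b,c)$. Let $A\subseteq[N]$ be the set of groups whose active member lies in $S$.

The size $|A|$ is a sum of $N$ independent Bernoulli variables with total mean $s(S)$. By Hoeffding's inequality [9], $|A|\le s(S)+r$ except with probability $e^{-2N/h^2}$. In that case $|Q|\ge|A|+r$, so $\sqrt{|Q|}-\sqrt{|A|}\ge\sqrt N/(2h)$.

Condition on $A$ and apply Lemma 3 with $t=\sqrt N/(4h)$. Except with probability $2e^{-N/(32h^2)}$, the matrix $O^b_{AQ}$ has a right inverse of norm at most $12h$. An empty $A$ counts as a success.

Call $b$ *bad* if no such inverse exists for some $c$. These events are independent over $b$, and each has probability at most $3\ell e^{-N/(32h^2)}$. So at least $B_0$ indices are bad with probability at most $2^B(3\ell)^{B_0}e^{-(\ell+1)N}$.

Only the carriers of $S$ matter, so there are at most $2^{(\ell+1)N}$ pairs to consider. For large $n$, a union bound gives an outcome in which every pair has fewer than $B_0\le B/\kappa$ bad indices.

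On arcs with bad $b$, put $U=0$. On the other arcs, let $U_Q$ be the right inverse multiplied by $O^b_A$. Then $O^b_AU=O^b_A$, so $W_S(I-U)=0$ there. ∎

Fix such a choice from now on.

**Lemma 6.** *The process (5) satisfies $R_{\rm full}\le(1+1/h)^2en$.*

*Proof.* We have $\|V^{\mathsf T}W\|\le\ell^{-1/2}\le1/2$. So the $n\times2N$ matrix $[V\ W]$ has a left inverse $M(\omega)$ that is real, even and constant on arcs, with $\|M\|\le2$. Define $(\tilde f,\varepsilon\tilde y)=M^{[q]}x/\sqrt K$. Then
$$\sqrt K\,\big(\tilde f-f,\ \varepsilon(\tilde y-y)\big)=M\xi+(M^{[q]}-M)x.$$
At any fixed time, each term on the right has mean squared norm at most $8N$. For the second term this uses (4) and $F\preceq\kappa I$.

On level $j$ we have $f=\varepsilon^{-j}\zeta^{h+1-j}(y-\zeta f)$. Define $\hat f$ by putting $\tilde y$ and $\tilde f$ into the right side. Since $\zeta$ delays by $q+1$ steps, $\hat f^{(t)}$ is a linear function of values of $x$ strictly before time $t$. Moreover,
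$$\big(K\,\mathbb E\|\hat f^{(t)}-f^{(t)}\|^2\big)^{1/2}\le12\,\varepsilon^{-h-1}\sqrt N.$$

Now decompose
$$x-\sqrt KV\hat f=(\xi+\varepsilon\sqrt K\,Wy)+\sqrt KV(f-\hat f).\tag{7}$$
Let $\psi_i(\omega)$ equal $\kappa$ where series $i$ is active, and $1$ elsewhere. Coordinate $i$ of the first term on the right has spectral density at most $\psi_i$.

By Szegő's factorization, there is a real causal filter $\phi_i$ with leading coefficient $1$ and
$$|\phi_i|^2=\psi_i^{-1}\exp\textstyle\int\log\psi_i\le e/\psi_i\le e .$$
Here we used $\kappa^{1/\ell}\le e$. Apply $\phi_i$ to coordinate $i$ of (7). At time $0$, the left side becomes $x_i^{(0)}$ minus a linear function of the past. The triangle inequality gives
$$\sqrt{R_{\rm full}}\le\sqrt e\,\big(\sqrt n+12\varepsilon^{-h-1}\sqrt N\big).$$
Since $N\le n/\ell$, the claim holds for large $\kappa$. ∎

Call a factor *hidden* from $S$ if it is private and its series is not in $S$. Call it *visible* otherwise. Let $Q_j(S)$ be the set of factors that are hidden or have level less than $j$. Level $j$ is *safe* for $S$ if
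$$|Q_j(S)|\ge s(S)+2r.$$
Put $K'=K/(1+1/h)^2$. The next lemma shows that safe factors are essentially unpredictable from $S$.

**Lemma 7.** *Let $i\in S$, and let $z_j\in\mathbb R^N$ be row $i$ of $V$ with its entries outside level $j$ set to zero. Then*
$$\operatorname{err}(i\mid S)\ge K'\sum_{j\text{ safe for }S}\|z_j\|^2 .$$

*Proof.* Each $x_{i'}^{(t)}$ is a linear form in the independent standard normal variables $(f,\xi)$. The error $\operatorname{err}(i\mid S)$ is the squared distance from the coefficient vector of $x_i^{(0)}$ to the closed span of the coefficient vectors of the past of $S$.

Feed a real square-summable sequence $(\dot f,\dot\xi)$ into (5), and call the output $\dot x$. If $\dot x_S^{(t)}=0$ for all $t<0$, then $(\dot f,\dot\xi)$ is orthogonal to that span. Hence
$$\operatorname{err}(i\mid S)\ge\big(\dot x_i^{(0)}\big)^2\big/\|(\dot f,\dot\xi)\|_{L^2}^2.\tag{8}$$

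We build such a sequence for each safe level $j$. Write $z=z_j$, viewed as a sequence supported at time $0$. Take $U$ from Lemma 5 with $Q=Q_j(S)$, and put
$$w=-\varepsilon^j\zeta^{-(h+1-j)}U^{[q]}z.$$
The coordinates of $w$ outside $Q_j(S)$ vanish. Define $g$ factor by factor:
$$g_\iota=\begin{cases}w_\iota/\Phi_{\iota\iota},&\iota\text{ hidden},\\ -(\varepsilon\zeta)^{j-j'}(U^{[q]}z)_\iota,&\iota\text{ visible, of level }j'<j,\\ 0,&\text{otherwise.}\end{cases}$$
Since $|\Phi_{\iota\iota}|\ge1/2$, we have $\sup_\omega\|g\|\le24h\varepsilon\|z\|\le\|z\|$.

Let $g'$ be the visible part of $g$. It is supported on times $t\ge1$, because $U^{[q]}$ is supported on $|t|\le q$. Also $V_Sg=V_Sg'$, because the columns of hidden factors vanish on $S$.

Set $\dot f=z+g$. The definition of $\Phi$ gives $\Phi g=w+\zeta g'$, and so
$$\Phi\dot f=\varepsilon^j\zeta^{-(h+1-j)}(I-U^{[q]})z+\zeta(z+g').$$
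Therefore $W_S\Phi\dot f=W_S^{[q]}\zeta(z+g')+\Delta$, where
$$\Delta=\varepsilon^j\zeta^{-(h+1-j)}W_S(I-U^{[q]})z+(W_S-W_S^{[q]})\zeta(z+g').$$
Split $I-U^{[q]}=(I-U)+(U-U^{[q]})$. Lemma 5 and (4) give
$$\|\Delta\|_{L^2}\le(1+12h+2)\kappa^{-1/2}\|z\|.$$

Let $\dot\xi=-\varepsilon\sqrt K\Delta$ on $S$, and $\dot\xi=0$ elsewhere. Then $\|\dot\xi\|_{L^2}\le15h\varepsilon\|z\|$ and
$$\dot x_S=\sqrt K\,\big[V_Sz+V_Sg'+\varepsilon W_S^{[q]}\zeta(z+g')\big].$$
The last two terms are supported on $t\ge1$. So $\dot x_S$ vanishes at negative times, and $\dot x_i^{(0)}=\sqrt K\|z_j\|^2$.

Add these sequences over the safe levels, and let $\bar z=\sum_{j\text{ safe}}z_j$. The sum has $\dot x_i^{(0)}=\sqrt K\|\bar z\|^2$. Its norm is at most
$$\|\bar z\|+39h\varepsilon\sum_{j\text{ safe}}\|z_j\|\le(1+39h^{3/2}\varepsilon)\|\bar z\|\le(1+1/h)\|\bar z\|.$$
If $\bar z\neq0$, the claim follows from (8). Otherwise it is trivial. ∎

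### A.4 Lower bounds

Let $a(S)$ be the number of private series in $S$, so that $a-a(S)$ factors are hidden. Let $\operatorname{leak}(S)$ be the number of visible factors on unsafe levels.

Level $j$ is unsafe exactly when fewer than $s(S)+a(S)-a+2r$ visible factors have level below $j$. Applying this to the last unsafe level, if there is one, gives
$$\operatorname{leak}(S)\le[\,s(S)+a(S)-a+3r\,]_+ .\tag{9}$$

**Best neighborhoods.** Take $h_0=\lceil\alpha h\rceil+3$, with $h$ large enough that $a\ge3r$. If $|S|\le m$, then (6) gives $h_0r\ge s(S)+2r$. So all private levels are safe. By Lemma 7, every private series has error at least $K'$ in every allowed set. Thus
$$R_{\rm nbr}\ge K'a\ge(1-\alpha-4/h)K'N.$$

**Best clusters.** Use the same $h_0$, and let $\mathcal P$ be any partition into blocks of size at most $m$. We claim that
$$\sum_{S\in\mathcal P}\operatorname{leak}(S)\le\alpha N+10r.\tag{10}$$
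Let $\nu$ be the number of blocks for which the bracket in (9) is positive. If $\nu\le1$, then (6) and $a(S)\le a$ bound the sum by $\alpha N+4r$. If $\nu\ge2$, use $\sum_Ss(S)=N$ and $\sum_Sa(S)=a$. The sum is then at most
$$N+a-\nu(a-3r)\le N-a+6r\le\alpha N+10r.$$

The private series contribute at least $K'a$ to the risk. By Lemma 7, each of the $\ell s(S)$ carriers in $S$ contributes at least $K'(h_0r-\operatorname{leak}(S))/(N\ell)$. Using (6) and (10),
$$\sum_{S\in\mathcal P}\operatorname{tr}\Sigma(S)\ge K'\Big(N-\sum_{S\in\mathcal P}\frac{s(S)}N\operatorname{leak}(S)\Big)\ge\Big(1-\big(\alpha+\tfrac1h\big)\big(\alpha+\tfrac{10}h\big)\Big)K'N.$$

**Random clusters.** Take $h_0=0$, so that $a=N$. For large $n$ there are at most $2/\alpha$ blocks. Hoeffding's inequality for sampling without replacement [9] shows that, with probability at least $1-(2/\alpha)e^{-2N/h^2}$, every block has $a(S)\le N|S|/n+r$. On this event, (6) and (9) give
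$$\operatorname{leak}(S)\le[\,2|S|/n-1\,]_+N+5r.$$
At most one block has more than $n/2$ elements. By Lemma 7, the private series then contribute at least
$$K'\Big(N-\sum_S\operatorname{leak}(S)\Big)\ge\Big(1-[2\alpha-1]_+-\frac{10}{\alpha h}\Big)K'N.$$

**Completion of the proof.** In all three cases, $R_\bullet\ge(c_\bullet(\alpha)-O_\alpha(1/h))K'N$ for large $n$. By Lemma 6 and the order in which the parameters were chosen,
$$\frac{K'N}{R_{\rm full}}\ge(1-O(1/h))\frac{\kappa}{e\log\kappa}=(1-O(1/h))\,\mathrm{Sp}(\kappa).$$
Take $h$ large and apply Lemma 2. Together with Section A.1, this proves Theorem 2. ∎

## B Other deferred proofs

**Proof of Lemma 1.** For $u\in\mathbb R^S$, the quantity $u^{\mathsf T}\Sigma(S)u$ is the infimum of $\int\phi F_{SS}\phi^*$ over causal polynomial row filters $\phi$ with leading coefficient $u^{\mathsf T}$. This gives monotonicity, and hence $\Sigma\succeq I$. The other inequalities in (a) hold because conditioning reduces covariance and $F\preceq\kappa I$. Part (b) is the Wiener–Masani formula [15].

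For (c), concavity of the logarithm gives $\lambda\le1+(\kappa-1)\log\lambda/\log\kappa$ on $[1,\kappa]$. Sum this over the eigenvalues of $F(\omega)$, integrate, and use (b). This proves the bound on $\operatorname{tr}\Gamma$. Now write $\det\Sigma=\kappa^{\beta n}$ with $\beta\in[0,1]$. That bound equals $n(1+\beta(\kappa-1))$, while $R_{\rm full}\ge n\kappa^\beta$ by AM–GM. ∎

**Proof of Lemma 2.** Let $c(\omega)$ be an even scalar function bounded away from $0$ and $\infty$. By Szegő's factorization, $c=|\phi|^2$ for a bounded real causal filter $\phi$ with bounded causal inverse and $(\phi^{(0)})^2=\exp\int\log c$. Filtering every series by $\phi$ preserves its past and multiplies the innovations by $\phi^{(0)}$. So replacing $F$ by $cF$ multiplies every $\Sigma(S)$ by $\exp\int\log c$.

Let $H=F^{-1}$. Both $H$ and $H^{[d]}$ lie between $\kappa^{-1}I$ and $I$. By the matrix Fejér–Riesz theorem [8], the inverse of a positive definite trigonometric polynomial of degree $d$ with real coefficients is the spectral density of a stable VAR$(d)$. Apply this to $\tilde F=(H^{[d]})^{-1}$.

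With $c=1+\kappa\|H^{[d]}-H\|$, we have $c^{-1}F\preceq\tilde F\preceq cF$. By monotonicity, every error changes by a factor of at most $\exp\big(\kappa\int\|H^{[d]}-H\|\big)$.

Finally, $H$ is bounded by $1$ and is $L$-Lipschitz on each arc. So $\int\|H(\cdot+u)-H\|\le C(B,L)|u|$. Averaging against the Fejér kernel shows that $\int\|H^{[d]}-H\|\to0$ at a rate depending only on $(B,L)$. ∎

**Proof of Lemma 3.** We may assume that $A$ is nonempty and the numerator is positive. The matrix $O_A$ has the law of $(GG^{\mathsf T})^{-1/2}G$, where $G$ is an $|A|\times N$ standard Gaussian matrix. By [6, Theorem II.13], each of the bounds
$$\|G\|\le\sqrt N+\sqrt{|A|}+t,\qquad\sigma_{\min}(G_{AQ})\ge\sqrt{|Q|}-\sqrt{|A|}-t$$
fails with probability at most $e^{-t^2/2}$. The claim follows from $\|(GG^{\mathsf T})^{-1/2}u\|\ge\|u\|/\|G\|$. ∎

**Proof of Theorem 1.** The upper bound is Lemma 1(c). For the lower bound, fix a rational $\beta=b/B\in(0,1)$. Divide $[0,\pi]$ into $B$ equal arcs indexed by $\mathbb Z_B$. Let $\psi_i$ be the even function equal to $\kappa$ on arcs $i+1,\dots,i+b$ and to $1$ on the others. For a Haar matrix $O$, put
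$$F=ODO^{\mathsf T},\qquad D=\operatorname{diag}(\psi_1,\dots,\psi_n).\tag{11}$$
The coordinates of $O^{\mathsf T}x$ are independent, each with innovation variance $\kappa^\beta$. Hence $R_{\rm full}=n\kappa^\beta$.

The matrix $D(\omega)$ takes at most $B$ values. In each of them, the set $Q$ of diagonal positions equal to $\kappa$ has size $\beta n+O(B)$. Apply Lemma 3 with $t^2=4m\log(en/m)=o(n)$ to all these sets $Q$ and all sets $S$ of size $m$. The total failure probability is at most $2B(en/m)^{-m}\to0$. So for some $O$, uniformly in $S$ and $\omega$,
$$F_{SS}=I+(\kappa-1)O_{SQ}(O_{SQ})^{\mathsf T}\succeq\big(1+\beta(\kappa-1)-o(1)\big)I.$$
The same bound holds for smaller sets. By Lemma 1(a), $R_{\rm nbr}\ge n(1+\beta(\kappa-1)-o(1))$. Divide by $R_{\rm full}$ and take the supremum over rational $\beta$. ∎

**Proof of Theorem 3.** We use (11) again. Changing the sign of a column of $O$ does not change $F$, so we may take $O$ Haar on $SO(n)$. If $g$ is $L$-Lipschitz on $SO(n)$ in Frobenius norm and $n\ge3$, then for a universal constant $C$ and all real $t$ [10, Chapter 5],
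$$\mathbb Ee^{t(g-\mathbb Eg)}\le e^{Ct^2L^2/n}.\tag{12}$$

Fix one of the values of $D$, and let $g_S(O)=\log\det(ODO^{\mathsf T})_{SS}$. On matrices $\succeq I$, the function $\log\det$ is $1$-Lipschitz in trace norm. Hence
$$|g_S(O)-g_S(O')|\le2\kappa\sqrt{|S|}\,\|O_S-O'_S\|_F.$$
By Cauchy–Schwarz, the sum of the $g_S$ over a partition is $2\kappa\sqrt n$-Lipschitz.

Let $E_j$ be the average of the products of $j$ distinct diagonal entries of $D$. Cauchy–Binet and symmetry give $\mathbb Ee^{g_S}=E_{|S|}$. By (12) with $t=1$ and Maclaurin's inequality, for $|S|\le m$,
$$\mathbb Eg_S\ge\log E_{|S|}-\frac{4C\kappa^2|S|}n\ge\frac{|S|}m\log E_m-\frac{4C\kappa^2|S|}n.$$
Also by (12), the sum over a given partition falls $n^{3/4}$ below its mean with probability at most $\exp(-n^{3/2}/(16C\kappa^2))$. There are at most $n^n$ partitions and $B$ values of $D$. So some $O$ satisfies
$$\sum_{S\in\mathcal P}g_S\ge\frac nm\log E_m-o(n)$$
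for all allowed partitions and all values of $D$. Lemma 1(b) and AM–GM now give
$$R_{\rm clus}\ge(1-o(1))\,n\min_DE_m^{1/m}.\tag{13}$$

It remains to choose $\beta$. Put $p_0=(\kappa^\alpha-1)/(\kappa-1)$ and $p_1=\kappa^{1-\alpha}p_0$, so that $1-p_1=\kappa^{-\alpha}(1-p_0)$. As functions of $\alpha$, $p_0$ is strictly convex and $p_1$ is strictly concave, and both equal $\alpha$ at $0$ and $1$. Hence $p_0<\alpha<p_1$. Choose $\beta\in(0,1)$ with $\beta p_1+(1-\beta)p_0=\alpha$.

In $E_m$, keep only the products that use a fraction $p_1+o(1)$ of the entries equal to $\kappa$ and a fraction $p_0+o(1)$ of the others. With $\mathsf H$ the binary entropy, Stirling's formula gives
$$\tfrac1n\log E_m\ge\beta\big(\mathsf H(p_1)+p_1\log\kappa\big)+(1-\beta)\mathsf H(p_0)-\mathsf H(\alpha)-o(1).$$
The affine function $X(u)=-u\log p_0-(1-u)\log(1-p_0)$ satisfies
$$\mathsf H(p_0)=X(p_0),\qquad\mathsf H(p_1)+p_1\log\kappa=X(p_1)+\alpha\log\kappa.$$
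Since $X(\alpha)-\mathsf H(\alpha)=\mathrm{kl}(\alpha,p_0)$, we obtain
$$\tfrac1n\log E_m\ge\mathrm{kl}(\alpha,p_0)+\alpha\beta\log\kappa-o(1).$$
Substitute this into (13) and divide by $R_{\rm full}=n\kappa^\beta$. This proves the theorem when $\beta$ is rational.

Changing $\delta n$ entries of $D$ within $[1,\kappa]$ changes $E_m$ by a factor of at most $\kappa^{\delta n}$. Approximating $\beta$ by rationals therefore proves the general case. ∎
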